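# Generalization to Unobserved Features over Large Alphabets: The Role of Extra Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many features must be observed before a clustering is informative about the unobserved ones, when each feature takes up to $q$ values. The known guarantee that is independent of the number of instances needs a number of features linear in $q$. We give a polynomial-time algorithm that observes $\tilde O(k/\epsilon^2)\log q$ random features and describes each instance by $\tilde O(k/\epsilon)$ bits. In expectation, this code is as informative about the unobserved features as the best clustering into $k$ clusters, up to $\epsilon$. An online version needs no randomness in the features, and also competes with contrastive embeddings of any dimension at a bounded inverse temperature. For a fixed code length, order $\log q$ features are necessary. The extra clusters are necessary too: for every $k\ge2$ and every $d$, there is an accuracy, exponentially small in $d$, at which any algorithm limited to $k$ clusters needs $\Omega((\log q)^d)$ features.

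## 1 Introduction

A clustering is useful when it tells us about properties that were not used to build it. Krupka and Tishby [1, 2] turned this idea into a learning problem. A fixed set of $m$ instances is described by a large pool of features, of which a random sample is observed. A clustering is judged by its mutual information with a fresh feature from the pool. They showed that maximizing the observed information, a rule called *IobMax*, comes within $\epsilon$ of the best $k$-clustering after $O(kq\log^3k/\epsilon^3)$ features. Here $q$ is the alphabet size of a feature. The bound does not involve $m$.

This is satisfactory when a feature is a color or a rating. But a feature of a plant may also be a genetic sequence or a written description, and the bound is exponential in the length of such a feature. It also relies on random selection of the features and on solving a global optimization problem.

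We show that all three limitations can be removed if the learner may use more clusters than the clustering it competes with. The number of clusters it needs depends only on $k$ and $\epsilon$. We also show that without extra clusters the statistical problem is strictly harder, whatever the computing power. Table 1 compares the results.

**Table 1: Features needed to come within $\epsilon$ of the best $k$-clustering.** $\tilde O$ hides powers of $\log(k/\epsilon)$.

| Clusters allowed | Sufficient | Necessary |
|---|---|---|
| $k$ | $O(kq\log^3k/\epsilon^3)$ [1] | $\Omega_{k,d}((\log q)^d)$ at $\epsilon=(300k)^{-2d-2}$ |
| $2^b$, with $b=\tilde O(k/\epsilon)$ | $\tilde O(k/\epsilon^2)\log q$, in polynomial time | $\frac{\log_2q}{b+4}-1$ at $\epsilon=\frac12$ |

Our first theorem concerns an arbitrary fixed sequence of features. Before each feature arrives, the algorithm assigns $b$ bits to every instance. It is compared with the best embedding of the instances in a unit sphere of any dimension, scored by a contrastive objective with inverse temperature $\beta$. Over $n$ features, the expected average information of the code falls short of this score by
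$$O\Big(\beta^2/b+\beta\sqrt{\log(nq)/n}\Big).$$
The first term is optimal up to a constant for $b\ge\beta^2\ge1$. A $k$-clustering is a special case with $\beta=\tilde O(\sqrt k)$. We also show how to return exactly $k$ clusters when the attainable information per bit becomes small at some bounded code length.

Our main lower bound shows that some such condition is needed. For learners limited to $k$ clusters, no bound of the form $C(k,\epsilon)(\log q)^{c}$ holds with a constant exponent $c$, even for $k=2$.

**Related work** Generalization bounds for the information bottleneck [3] sample instances rather than features. Bounds for multitask representation learning [4] depend on the complexity of the class of representations, which here contains all partitions. The conditioning argument of [5] shows that storing about $\log k/\epsilon$ random features competes with any $k$-clustering, but this costs $\log_2q$ bits per stored feature. Our code length does not depend on $q$, so the gain is in the regime where $\log q$ is large compared with $k$. The contrastive score is the limit of the InfoNCE objective [6] with many negative examples [7]. Its relation to spectral methods is studied in [8].

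The algorithm combines known tools. It grows a partition by an entropy-based boosting argument [9], run online as in [10]. Each bit is learned by matrix multiplicative weights [11] with constraints on the diagonal [12], and is rounded as in [13]. Replacing the dimension by a trace follows the idea of intrinsic dimension in matrix concentration [14].

Our logarithmic lower bound adapts the standard obstruction to expansion in abelian Cayley graphs [15]. The main lower bound uses local correction of polynomials along lines [16]. Briët, Dvir and Gopi [17] showed that locally decodable codes correspond to failures of uniform convergence. Such a failure does not by itself prevent learning, since another clustering might be equally good and easy to find. We exclude this by a mixing property in the spirit of Khot's quasi-random PCP [18].

## 2 Mathematical Formulation and Analysis

Let $Z$ be uniform on the instances $\{1,\dots,m\}$. A *feature* $X$ is a function of $Z$ with at most $q$ values. A *$k$-clustering* $T$ is a function of $Z$ with at most $k$ values. Logarithms are natural. For a finite pool of features, define
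$$I_{un}(T)=E_X\,I(T;X),\qquad I_k^*=\max_{k\text{-clusterings }T}I_{un}(T),$$
where $E_X$ averages over the pool. *Random features* are drawn from the pool uniformly and independently, and each is observed on all instances.

**Definition 1 (Contrastive score)** *An embedding $a$ maps each instance to a unit vector in a Euclidean space of any dimension. Its score on a feature $X$ is*
$$J_\beta(a;X)=\sup_{c}\;E\Big[\langle a(Z),c(X)\rangle-\log E_{Z'}\,e^{\langle a(Z'),c(X)\rangle}\Big].$$
*Here $Z'$ is an independent copy of $Z$, and $c$ ranges over maps with $\|c(x)\|\le\beta$ for all $x$.*

Every clustering $T$ gives an embedding $e_T$, which sends cluster $t$ to the $t$-th basis vector. Little information is lost in scoring it this way.

**Lemma 1** *Let $T$ be a $k$-clustering, $\tau>0$ and $\beta=\sqrt k\log(1+k/\tau)$. Then $J_\beta(e_T;X)\ge I(T;X)-2\tau$.*

**Proof:** Take
$$c_t(x)=\log\frac{P(t|x)+\tau/k}{P(t)+\tau/k}.$$
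Each coordinate has absolute value at most $\log(1+k/\tau)$. We have $\sum_tP(t)e^{c_t(x)}\le1+\tau$, and
$$E\,c_T(X)\ge I(T;X)-E\log\Big(1+\frac{\tau}{kP(T)}\Big)\ge I(T;X)-\tau.\qquad\square$$

For a clustering or feature $S$, let $P_S$ be conditional expectation given $S$. This is an orthogonal projection on $\mathbb R^m$, and we apply it to embeddings coordinatewise. Define
$$M(S,X)=(\mathrm{Id}-P_S)\,P_X\,(\mathrm{Id}-P_S).$$
Then $0\preceq M(S,X)\preceq\mathrm{Id}$ and $\operatorname{tr}M(S,X)\le q$.

For an embedding $a$, let $\rho_a$ be the matrix with entries $\langle a(z),a(z')\rangle/m$. It belongs to the convex set
$$\mathcal E=\{\rho\succeq0:\ \rho_{zz}=1/m\text{ for all }z\},$$
and $\operatorname{tr}(\rho_aM(S,X))=E\|P_X(a-P_Sa)(Z)\|^2$. A bit $B$ with values $\pm1$ is a one-dimensional embedding.

The next lemma shows that this one quantity bounds both what a clustering is missing and what a further bit adds.

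**Lemma 2** *Let $M=M(S,X)$. For every embedding $a$ and bit $B$,*
$$J_\beta(a;X)\le I(S;X)+\beta\sqrt{\operatorname{tr}(\rho_aM)},\tag{1}$$
$$I(B;X|S)\ge\tfrac12\operatorname{tr}(\rho_BM).\tag{2}$$

**Proof:** Put $\bar a=P_Sa$ and fix $c$. Conditioning on $X$ and applying Cauchy–Schwarz gives
$$E\langle a-\bar a,c(X)\rangle\le\beta\sqrt{\operatorname{tr}(\rho_aM)}.\tag{3}$$
By Jensen's inequality, $E e^{\langle a,c(x)\rangle}\ge Ee^{\langle\bar a,c(x)\rangle}$ for each $x$. The Donsker–Varadhan inequality states that $E_Pf-\log E_{P'}e^f\le KL(P\|P')$. Since $\bar a$ is a function of $S$, it gives
$$E[\langle\bar a,c(x)\rangle\mid X=x]-\log Ee^{\langle\bar a,c(x)\rangle}\le KL\big(P(S|x)\,\|\,P(S)\big).$$
Averaging over $x$ and adding (3) proves (1).

By Pinsker's inequality, $I(B;X|S)\ge\frac12E f^2$, where $f=E[B|S,X]-E[B|S]$. Since $P_Xf=P_X(B-P_SB)$ and $P_X$ is a contraction, (2) follows. $\square$

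The quantity $\operatorname{tr}(\rho M)$ is linear in $\rho$, so it can be learned online. The usual analysis costs $\log m$. A small shift of the matrices replaces this by $\log(nq)$. From now on,
$$\Lambda=2\log(1+nq)+2.$$

**Lemma 3** *Let $0\preceq M_i\preceq\mathrm{Id}$ and $\operatorname{tr}M_i\le q$ for $i=1,\dots,n$. There is a polynomial-time rule that chooses $\rho_i\in\mathcal E$ from $M_1,\dots,M_{i-1}$, such that for all $\rho\in\mathcal E$,*
$$\sum_i\operatorname{tr}(\rho M_i)\le2\sum_i\operatorname{tr}(\rho_iM_i)+\Lambda.$$

**Proof:** Let $\delta=1/(nq)$ and $D(W\|V)=\operatorname{tr}(W\log W-W\log V-W+V)$. Start from $W_1=(\delta+1/m)\mathrm{Id}$, and set
$$V_i=\exp(\log W_i+M_i),\qquad W_{i+1}=\arg\min_{W\in\mathcal E+\delta\mathrm{Id}}D(W\|V_i),\qquad\rho_i=W_i-\delta\,\mathrm{Id}.$$
Fix $W=\rho+\delta\,\mathrm{Id}$. The Pythagorean inequality for Bregman projection onto a convex set gives
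$$D(W\|W_{i+1})\le D(W\|V_i)=D(W\|W_i)-\operatorname{tr}(WM_i)+\operatorname{tr}V_i-\operatorname{tr}W_i.$$
The Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$, together with $e^{M_i}\preceq\mathrm{Id}+(e-1)M_i$, gives
$$\operatorname{tr}V_i-\operatorname{tr}W_i\le(e-1)\operatorname{tr}(W_iM_i).$$
Sum over $i$. Since $D\ge0$ and $\delta\sum_i\operatorname{tr}M_i\le1$, we obtain
$$\sum_i\operatorname{tr}(\rho M_i)\le D(W\|W_1)+2\sum_i\operatorname{tr}(\rho_iM_i)+1.$$

The eigenvalues $\lambda_z$ of $\rho$ form a probability vector, and
$$D(W\|W_1)=\sum_z(\lambda_z+\delta)\log\frac{\lambda_z+\delta}{1/m+\delta}.$$
This convex function is largest when one eigenvalue is $1$. The other terms are then negative, so $D(W\|W_1)\le2\log(1+1/\delta)$.

Each projection minimizes a strongly convex function over $\mathcal E+\delta\,\mathrm{Id}$. The ellipsoid method finds a feasible matrix within $\xi$ of the minimizer, in operator norm, in time polynomial in $m$, $\log(1/\delta)$ and $\log(1/\xi)$. Both matrices dominate $\delta\,\mathrm{Id}$, so their logarithms differ by at most $\xi/\delta$. Their traces agree, so $D(W\|\cdot)$ changes by at most $(1+m\delta)\xi/\delta$. With $\xi=\delta/(n(1+m\delta))$, the total additional error is at most $1$. $\square$

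**Definition 2 (Online refinement)** *Keep $b$ copies of the rule of Lemma 3. In round $i$, let $\rho_i^\ell$ be the matrix chosen by copy $\ell$.*

1. *For each $\ell$, independently draw a vector from $N(0,m\rho_i^\ell)$. Let $B_i^\ell$ be its vector of signs.*
2. *Put $S_i^\ell=(B_i^1,\dots,B_i^\ell)$, with $S_i^0$ constant. Output $S_i=S_i^b$.*
3. *Observe $X_i$. Give copy $\ell$ the matrix $M_i^\ell=M(S_i^{\ell-1},X_i)$.*

The running time is polynomial in $m$, $n$, $b$ and $\log q$, counting real operations and Gaussian draws. The clustering $S_i$ has at most $2^b$ clusters and is chosen before $X_i$ is seen.

**Theorem 1 (Online Generalization Theorem)** *For every fixed sequence of features $X_1,\dots,X_n$ with at most $q$ values each, every embedding $a$ and every $\beta>0$,*
$$E\,\frac1n\sum_iI(S_i;X_i)\ \ge\ \frac1n\sum_iJ_\beta(a;X_i)-\max\Big\{\frac{4\pi\beta^2}{b},\ \beta\sqrt{\frac{2\Lambda}{n}}\Big\},$$
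*where the expectation is over the randomness of the algorithm.*

**Proof:** Define
$$I_\ell=E\,\frac1n\sum_iI(S_i^\ell;X_i),\qquad\Gamma_\ell=E\,\frac1n\sum_i\operatorname{tr}(\rho_aM_i^\ell).$$
The signs of a Gaussian vector with correlation matrix $C$ have correlation matrix $\frac2\pi\arcsin C$, taken entrywise. This dominates $\frac2\pi C$, because arcsin has nonnegative Taylor coefficients and entrywise powers of $C$ are positive semidefinite.

Condition on the earlier rounds and on $S_i^{\ell-1}$. This fixes $\rho_i^\ell$ and $M_i^\ell$, while $B_i^\ell$ is a fresh draw. By (2), the conditional expectation of $I(B_i^\ell;X_i|S_i^{\ell-1})$ is at least $\frac1\pi\operatorname{tr}(\rho_i^\ell M_i^\ell)$. Lemma 3 holds for every realization of the matrices. Combining it with the chain rule for information gives
$$\Gamma_\ell\le2\pi(I_\ell-I_{\ell-1})+\Lambda/n.\tag{4}$$

Let $\Delta_\ell=\frac1n\sum_iJ_\beta(a;X_i)-I_\ell$, which is nonincreasing in $\ell$. By (1) and Jensen's inequality, $\Delta_{\ell-1}\le\beta\sqrt{\Gamma_\ell}$.

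Let $\eta$ be the maximum in the statement, and suppose that $\Delta_b>\eta$. Then $\Lambda/n\le\Delta_{\ell-1}^2/(2\beta^2)$ for every $\ell$, so (4) gives
$$\Delta_{\ell-1}-\Delta_\ell\ge\frac{\Delta_{\ell-1}^2}{4\pi\beta^2},\qquad\text{and hence}\qquad\frac1{\Delta_\ell}-\frac1{\Delta_{\ell-1}}\ge\frac1{4\pi\beta^2}.$$
Summing over $\ell$ yields $\Delta_b<4\pi\beta^2/b\le\eta$, a contradiction. $\square$

The algorithm is not told $\beta$, so one run satisfies all these inequalities. We now return to random features. For $k\ge2$ and $0<\epsilon\le1$, put
$$\beta_{k,\epsilon}=\sqrt k\log(1+4k/\epsilon).$$

**Theorem 2** *Let $b=\lceil8\pi\beta_{k,\epsilon}^2/\epsilon\rceil$. There is a polynomial-time algorithm that observes*
$$n=O\big(\beta_{k,\epsilon}^2\,\epsilon^{-2}\log(qk/\epsilon)\big)$$
*random features from any pool and returns a clustering $S$ with at most $2^b$ clusters and $E\,I_{un}(S)\ge I_k^*-\epsilon$.*

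**Proof:** Run online refinement and return $S_i$ for a uniformly random $i$. Since $S_i$ is chosen independently of the $i$-th draw, $E\,I_{un}(S)=E\frac1n\sum_iI(S_i;X_i)$. Apply Theorem 1 with $a=e_T$ for a best $k$-clustering $T$, and average over the features. Lemma 1 with $\tau=\epsilon/4$ loses $\epsilon/2$. The maximum in Theorem 1 is at most $\epsilon/2$ once $n\ge8\beta_{k,\epsilon}^2\Lambda/\epsilon^2$. $\square$

The extra clusters can be merged again if the information curve has flattened.

**Theorem 3** *Suppose that $I^*_{2^b}/b\le\epsilon^2/(64\pi\beta_{k,\epsilon}^2)$ for a known $b$. Then a $k$-clustering $\hat T$ with $E\,I_{un}(\hat T)\ge I_k^*-\epsilon$ can be learned from*
$$O\big(\beta_{k,\epsilon}^2\,\epsilon^{-2}\log(qk/\epsilon)+2^b\epsilon^{-2}\log^3k\big)$$
*random features.*

**Proof:** Write $\beta=\beta_{k,\epsilon}$, and let $a=e_T$ for a best $k$-clustering $T$. Run online refinement with $n\ge32\beta^2\Lambda/\epsilon^2$. Take $S=S_i^{\ell-1}$ with $i$ and $\ell$ uniformly random. Averaging (4) over $\ell$ and over the features gives
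$$E\operatorname{tr}(\rho_aM_i^\ell)\le2\pi I^*_{2^b}/b+\Lambda/n\le\epsilon^2/(16\beta^2).$$

Let $\tilde T$ be drawn from $P(T|S)$, independently of $Z$ given $S$. It has the same marginal as $T$, and $E\,c_{\tilde T}(X)=E\langle P_Sa,c(X)\rangle$. By (3) and Donsker–Varadhan, inequality (1) holds with $I(\tilde T;X)$ in place of $I(S;X)$. Together with Lemma 1, this gives $E\,I_{un}(\tilde T)\ge I_k^*-3\epsilon/4$.

Mutual information is convex in the channel. Hence one of the at most $k^{2^b}$ deterministic ways of merging the clusters of $S$ into $k$ is at least as good as $\tilde T$. Maximize the observed information over these mergings, using $n'$ fresh features. By Hoeffding's maximal inequality, the expected loss is at most $\log k\,\sqrt{2^b\log k/(2n')}$. This is at most $\epsilon/4$ for $n'\ge8\cdot2^b\log^3k/\epsilon^2$. $\square$

## 3 Lower Bounds

In this section, algorithms may be randomized and have unlimited running time. We first show that the dependence on $q$ in Theorem 2 and the dependence on $b$ in Theorem 1 cannot be improved.

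**Theorem 4**

*(a) Suppose $(n+1)(b+4)\le\log_2q$. For every algorithm that observes $n$ random features and returns $S$ with at most $2^b$ clusters, there is a pool with $I_2^*=\log2$ and $E\,I_{un}(S)\le1/8$.*

*(b) For $b\ge\beta^2\ge1$, there are a pool of binary features and an embedding $a$ such that every $S$ with at most $2^b$ clusters has $I_{un}(S)\le E_XJ_\beta(a;X)-\beta^2/(6b)$.*

**Proof:** (a) Let $c=b+4$, and take the instances to be $\mathbb F_2^{(n+1)c}$. Choose a nonzero vector $s$ uniformly. A feature is indexed by $c$ vectors in $s^\perp$, and reports the coset of their span that contains the instance. Every feature determines $\langle s,Z\rangle$, so $I_2^*=\log2$.

Reveal the $nc$ observed vectors to the algorithm. Given these, $s$ is uniform on at least $2^c-1$ vectors. A fixed $\xi\ne0$ is therefore orthogonal to all $c$ vectors of a fresh feature with probability at most $\zeta=2^{-c}+(2^c-1)^{-1}$.

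Let $f_t$ be the indicator of cluster $t$. The projection $P_X$ keeps exactly the Fourier coefficients at such orthogonal $\xi$. Bounding information by $\chi^2$-divergence gives
$$E\,I(S;X)\le E\sum_t\frac{\operatorname{Var}(P_Xf_t)}{P(t)}\le\zeta\sum_t\frac{\operatorname{Var}f_t}{P(t)}\le\zeta(2^b-1)\le\frac18,$$
conditionally on the observations and on $S$. Some $s$ attains the bound.

(b) Take the instances to be $\{\pm1\}^N$ with $N=\lceil16b^2/\beta^2\rceil$, and the features to be the coordinates. These are independent, so $I_{un}(S)\le b\log2/N$. Let $a(z)=z/\sqrt N$ and $u=\beta/\sqrt N\le1/4$. For coordinate $j$, the choice $c(x)=\beta xe_j$ gives $J_\beta\ge u-\log\cosh u\ge7u/8$. Since $N\le17b^2/\beta^2$, the gap is at least
$$\Big(\frac7{8\sqrt{17}}-\frac{\log2}{16}\Big)\frac{\beta^2}b\ge\frac{\beta^2}{6b}.\qquad\square$$

We turn to algorithms that may not use extra clusters.

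**Theorem 5 (Necessity of Extra Clusters)** *There are absolute constants $c_0,C_0>0$ such that the following holds for all $k\ge2$, $d\ge1$ and $q$ with $\log q\ge C_0d\log k$. Suppose an algorithm observes*
$$n<\Big(\frac{c_0\log q}{d^2\log k}\Big)^d$$
*random features and returns a $k$-clustering $T$. Then on some pool of features with at most $q$ values each,*
$$E\,I_{un}(T)<I_k^*-(300k)^{-2d-2}.$$

The proof hides a polynomial in the pool, so that a feature reveals at most one of its values. The features divide the instances into small blocks. A clustering built from the polynomial is constant on a block slightly more often than chance. A clustering chosen without enough knowledge of the polynomial looks like independent labels on a fresh block.

Put $r=2d+2$. Let $\mathbb F$ be a field of characteristic two, of size $Q$ with $(1000k)^{4r}\le Q<2(1000k)^{4r}$. Let $h=\lfloor\log q/\log Q\rfloor-2$. We begin with the mixing property.

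**Lemma 4** *Let $p,v\in\mathbb F^h$ and $\lambda_1,\dots,\lambda_r\in\mathbb F$ be independent and uniform. Given these, let $w\in\mathbb F^r$ be a uniform solution of*
$$\sum_{i=1}^rw_i\lambda_i^j=0\qquad(j=1,\dots,d).\tag{5}$$
*Then for all functions $f_i:\mathbb F^h\times\mathbb F\to[0,1]$, with means $\mu_i$ under the uniform distribution,*
$$\Big|E\prod_if_i(p+\lambda_iv,w_i)-\prod_i\mu_i\Big|\le\frac{r^2}{\sqrt Q}.$$

**Proof:** Let $\chi(u)=(-1)^{\operatorname{Tr}u}$, where Tr is the trace to $\mathbb F_2$. Expand $f_i(x,w)=\sum_u\hat f_i(x,u)\chi(uw)$. By Parseval's identity, $\sum_u\hat f_i(x,u)^2\le1$.

Let $\mathcal G$ be the set of univariate polynomials of degree at most $d$. The annihilator of the solution space of (5) consists of the vectors $(g(\lambda_i))_i$ with $g\in\mathcal G$ and $g(0)=0$.

Split the indices into two halves of size $d+1$. Let $\mathcal D$ be the event that the $\lambda_i$ are distinct within each half. It fails with probability at most $r^2/(4Q)$. For fixed $p,v$, define
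$$R_1(g)=E_\lambda\Big[\mathbf 1\{\lambda_1,\dots,\lambda_{d+1}\text{ distinct}\}\prod_{i\le d+1}\hat f_i(p+\lambda_iv,g(\lambda_i))\Big],$$
and define $R_2$ in the same way from the second half. Evaluation at $d+1$ distinct points is a bijection from $\mathcal G$ to $\mathbb F^{d+1}$. Therefore
$$E\Big[\mathbf 1_{\mathcal D}\prod_if_i(p+\lambda_iv,w_i)\Big]=E_{p,v}\sum_{g\in\mathcal G:\,g(0)=0}R_1(g)R_2(g).$$
The same bijection, with Jensen and Parseval, gives $\sum_{g\in\mathcal G}R_1(g)^2\le1$, and likewise for $R_2$.

To bound the terms with $g\neq0$, replace $p$ by $p+sv$ for a uniform $s\in\mathbb F$. This preserves the law of $(p,v)$. The values of $R_1,R_2$ at $g(\cdot+s)$ for the new base point equal their values at $g$ for the old one. So these terms contribute, in absolute value, at most
$$E_{p,v}\sum_{g\ne0}\Pr_s\{g(s)=0\}\,|R_1(g)R_2(g)|\le d/Q.$$

The term $g=0$ is within $r^2/(4Q)$ of $\prod_iE_\lambda\hat f_i(p+\lambda v,0)$. The $Q$ points $p+\lambda v$ are uniform and pairwise independent. Hence the $i$-th factor, which lies in $[0,1]$, has mean $\mu_i$ and variance at most $1/Q$. The total error is at most
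$$\frac{r^2}{2Q}+\frac dQ+\frac r{\sqrt Q}\le\frac{r^2}{\sqrt Q}.\qquad\square$$

**Proof of Theorem 5:**

**The pool.** The instances are the triples $(x,w,\sigma)\in\mathbb F^h\times\mathbb F\times\mathbb F$. There are $Q^{h+2}\le q$ of them, so every partition is an admissible feature. Let $\theta$ be a uniformly random polynomial of total degree at most $d$ in $h$ variables.

A *line feature* is generated as follows. Choose $p\in\mathbb F^h$ uniformly. For each line through $p$, fix a direction $v$. Split the nonzero parameters $\lambda$ of this line at random into ordered $r$-tuples, leaving fewer than $r$ unused. For each tuple, choose $(w,\sigma)\in\mathbb F^r\times\mathbb F^r$ uniformly subject to (5) and
$$\sum_i\sigma_i=\theta(p)\sum_iw_i.\tag{6}$$
Let $\kappa_i=\prod_{j\ne i}(\lambda_i-\lambda_j)^{-1}$, and form the $Q^2$ blocks
$$\{(p+\lambda_iv,\ w_i+s\kappa_i,\ \sigma_i+s'):\ i=1,\dots,r\},\qquad s,s'\in\mathbb F.$$
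These blocks partition the instances above the $r$ points. By Lagrange interpolation, $\sum_i\kappa_i\lambda_i^j=0$ for $0\le j\le r-2$. Also $r$ is even. Hence every block is itself a uniform solution of (5) and (6).

The feature reports the block of an instance, and treats each remaining instance as a singleton. The singletons form a fixed fraction $\nu\le2r/Q$ of the instances. The pool lists all the equally likely outcomes of this procedure, together with the same number of copies of the feature $X=Z$.

**A formula for the information.** Let $(z_1,\dots,z_r)$ be a random block of a random line feature, and let $T$ have marginal $\pi$. Let $N_t$ count the indices with $T(z_i)=t$. Put $\psi(x)=\frac xr\log\frac xr$ and $\omega=(1-\nu)/2\in[\frac14,\frac12]$. Then
$$I_{un}(T)=H(\pi)+\omega\,E\sum_t\psi(N_t).$$
Newton's formula gives $\psi(N)=\sum_j\alpha_j\binom Nj$, where $\alpha_j$ is the $j$-th forward difference of $\psi$ at $0$. Thus
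$$I_{un}(T)=H(\pi)+\omega\sum_t\sum_{A\subseteq\{1,\dots,r\}}\alpha_{|A|}\Pr\{T(z_i)=t\text{ for all }i\in A\}.\tag{7}$$
We have $|\alpha_j|\le2^j$, so $\sum_A|\alpha_{|A|}|\le3^r$. By the mean value theorem for differences, there is a $\xi\in(0,r)$ with
$$\alpha_r=\psi^{(r)}(\xi)=\frac{(r-2)!}{r\,\xi^{r-1}}\ge\frac{(r-2)!}{r^r}\ge6^{-r}.$$

Let $\Phi(\pi)$ be the value of (7) for independent labels, that is, with each probability replaced by $\pi_t^{|A|}$. Let $\pi^*$ maximize $\Phi$, and put $\zeta=k3^rr^2/\sqrt Q$.

**The best clustering.** At the uniform distribution $\Phi\ge\frac12\log k$, and always $\Phi\le H$. So $H(\pi^*)\ge\frac12\log k$. Let $\pi_1^*$ be the largest entry of $\pi^*$. If $\pi_1^*\ge19/20$, then $H(\pi^*)\le0.2+\frac1{20}\log k$, which is too small. Hence $\min(\pi_1^*,1-\pi_1^*)\ge1/(10k)$.

Order $\mathbb F$ with the elements of trace zero first. Cut it into consecutive intervals $U_1,\dots,U_k$ whose relative sizes satisfy $|\pi_t-\pi_t^*|\le1/Q$. Using $|x\log x-y\log y|\le2\sqrt{|x-y|}$ on $[0,1]$, we get $\Phi(\pi)\ge\Phi(\pi^*)-\zeta$. Define
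$$\varphi(x,w,\sigma)=\sigma+w\,\theta(x),\qquad T^*(z)=t\ \text{ if }\ \varphi(z)\in U_t.$$

The restriction of $\theta$ to a line has degree at most $d$. So (5) gives $\sum_iw_i\theta(p+\lambda_iv)=\theta(p)\sum_iw_i$. By (6), the vector $(\varphi(z_i))_i$ is therefore uniform among vectors with sum zero.

Any $r-1$ of its entries are independent and uniform, so the terms of (7) with $|A|<r$ agree with those of $\Phi(\pi)$. For $|A|=r$, the probability is $\sum_u\hat{\mathbf 1}_{U_t}(u)^r$. All these terms are nonnegative, and $u=0$ contributes $\pi_t^r$. Moreover,
$$\hat{\mathbf 1}_{U_1}(1)=\min(\pi_1,1-\pi_1)\ge1/(20k).$$
Thus, for every $\theta$,
$$I_k^*\ge\Phi(\pi^*)-\zeta+\tfrac14(120k)^{-r}.\tag{8}$$

**The learned clustering.** Suppose that $n<\binom{h+d}d$. For each observed line feature, reveal $p$, $\theta(p)$ and all the random choices. Condition on this information and on the output $T$. Then $\theta$ is uniform on a coset of the space of polynomials of degree at most $d$ that vanish at the observed points. By a dimension count, this space contains some $\theta_0\ne0$.

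Consider a random block of a fresh line feature. Replacing $(v,\lambda)$ by $(sv,\lambda/s)$ for $s\neq0$ changes neither the block nor (5). We may therefore take $v$ uniform and nonzero, with the $\lambda_i$ uniform, distinct and nonzero.

If $\theta_0(p)\ne0$, then $\theta(p)$ is uniform. If also $\sum_iw_i\ne0$, then (6) makes $\sigma$ uniform on all of $\mathbb F^r$. The first condition fails with probability at most $d/Q$, by the Schwartz–Zippel lemma. The second fails with probability $1/Q$, since the Vandermonde rows of degrees $0,\dots,d$ are independent. Dropping the restrictions on $v$ and $\lambda$ changes the law by at most $(1+r(r+1)/2)/Q$ in total variation.

Altogether, the block is within $r^2/Q$ in total variation of the distribution in Lemma 4, extended by an independent uniform $\sigma$. Apply that lemma with $f_i(x,w)=\Pr_\sigma\{T(x,w,\sigma)=t\}$ for $i\in A$, and $f_i=1$ otherwise. Averaged over $\theta$, each probability in (7) is within $2r^2/\sqrt Q$ of its value for independent labels. Hence
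$$E\,I_{un}(T)\le\Phi(\pi^*)+\zeta.\tag{9}$$
After removing the conditioning, (9) holds for at least one fixed $\theta$.

**Conclusion.** For this $\theta$, (8), (9) and the choice of $Q$ give
$$I_k^*-E\,I_{un}(T)\ge\tfrac14(120k)^{-r}-2\zeta>\tfrac18(120k)^{-r}\ge(300k)^{-r}.$$
Finally, $\log Q=O(d\log k)$, and $h\ge\log q/(2\log Q)$ when $C_0$ is large enough. The bound $\binom{h+d}d\ge(h/d)^d$ gives the stated range of $n$. $\square$

## 4 Discussion and Summary

For fixed $k$, fixed $\epsilon\le1/2$ and a sufficiently large fixed number of clusters, competing with the best $k$-clustering takes $\Theta(\log q)$ features. The requirement is linear in the length of a feature, it is met in polynomial time, and the online guarantee holds for any fixed order of the features. With exactly $k$ clusters, no single power of $\log q$ suffices at all accuracies.

The proofs explain the difference. Whether one more bit would help can be decided from pairs of instances that share a feature value, and such pairwise statistics are learned quickly. The best use of exactly $k$ labels can depend on relations among many instances at once, and these relations can hide a polynomial with many coefficients. A learner with extra clusters can ignore the polynomial and make up the loss with further bits. By Theorem 3, the difficulty arises only when further bits keep adding information.

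Three questions remain open.

- Our code has $\tilde O(k/\epsilon)$ bits, so the number of clusters is exponential in $k$. Theorem 4(b) shows that the code length is optimal against contrastive embeddings. We do not know whether a length polynomial in $\log k$ and $1/\epsilon$ suffices against $k$-clusterings.
- The accuracy in Theorem 5 shrinks as $d$ grows. We do not know whether one fixed accuracy already requires more than every power of $\log q$.
- The algorithm works with $m\times m$ matrices. A version whose running time is nearly linear in $m$ would be needed for large data sets.
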